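# Reducing Classification to Stochastic Convex Optimization: The Dimension Counts Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A reduction from learning a class $C\subseteq\{\pm1\}^X$ to stochastic convex optimization (SCO) assigns a convex loss in $d$ variables to every labeled example. Every near-minimizer of the expected loss must decode to an accurate classifier. Chornomaz, Moran and Waknine introduced the least such $d$ as a complexity measure and showed that it lies between the VC dimension and the sign rank. They left open how it relates to these two parameters.

We characterize this SCO dimension: up to a polynomial in itself and $\log|X|$, it equals the distribution-independent statistical query complexity of $C$. The upper bound builds on the convex functions with exponentially many non-interacting pieces that Feldman used to make empirical risk minimization fail. We use them to store the decision tree of an adaptive algorithm in one convex loss. The lower bound needs no assumption on the range of the losses, their Lipschitz constants or the accuracy of optimization.

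We also settle both comparisons. A class of VC dimension 2 can have SCO dimension $\Omega(|X|^{1/4})$, and a class of SCO dimension at most 2 can have sign rank $\tilde\Omega(|X|^{1/3})$.

## 1 Introduction

A common way to learn a classifier is to replace the zero-one loss by a convex one. In the best-known version, inputs are mapped to vectors, a loss such as the hinge loss is minimized, and the solution is read as a halfspace. The limits of this version are well understood. The dimension needed to represent a class by halfspaces is its sign rank. It is exponential for parities [For02] and unbounded on classes of constant VC dimension [BES02, AMY16].

Convex optimization allows much more. The loss of an example can be any convex function of the parameters, and the solution can be turned into a classifier in any way. Chornomaz, Moran and Waknine [CMW25] formalized such reductions and asked how many parameters they need. We call this number the *SCO dimension* of the class.

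Using a Borsuk–Ulam theorem, they proved that the SCO dimension is at least $\max\{\mathrm{VC}(C),\mathrm{VC}^*(C)-1\}$, where $\mathrm{VC}^*$ is the dual VC dimension. They also related reductions whose optimal loss is zero to representations by halfspaces. In the other direction, the hinge loss shows that the SCO dimension is at most the sign rank.

These bounds are far apart. For parities on $r$ bits, the lower bound is $r$ and the upper bound is exponential in $r$. Two basic questions remained open. Is the SCO dimension bounded by a function of the VC dimension? Can it be much smaller than the sign rank? Behind both is the problem of describing the classes that can be learned by solving one low-dimensional convex program.

The closest other work is that of Feldman, Guzmán and Vempala [FGV17]. They solve convex programs in the statistical query (SQ) model of Kearns [Kea98] and deduce lower bounds on convex relaxations. The tolerance of their queries scales with the ratio of the optimization accuracy to the range of the losses. A reduction may make this ratio arbitrarily small, so their results do not bound the dimension alone. It is also known that gradient descent can simulate SQ algorithms [AKMSS21], but that simulation uses non-convex models.

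### 1.1 Overview of Results

Our main result (Cor. 4.4) is that the SCO dimension and the SQ complexity of a class are each bounded by a polynomial in the other and in $\log|X|$.

**Basic construction:** Feldman [Fel16] considered a maximum of a constant and exponentially many linear functions indexed by points of the hypercube. In his low-complexity construction, at most one of these exceeds the constant at any point, and decoding finds it. He used the independence of the pieces to produce empirical minimizers that overfit.

We use such a function as a lookup table. The first $t-1$ variables hold the answers to earlier queries and select a piece. That piece contains the next query, and its expectation pushes the $t$-th variable to the correct answer. The minimizer is then the transcript of the algorithm (Sec. 3.1).

**One program for all distributions:** The construction can fail when a query value is close to a rounding threshold. We show that polynomially many copies with different thresholds suffice for most copies to succeed on every distribution (Sec. 3.2). If the algorithm is efficient, so are the losses (Sec. 3.3).

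**Arbitrary precision:** For the converse, we run the reduction on randomly labeled inputs. A fixed-point argument weights the inputs so that the gradients *at the resulting minimizer* are in isotropic position. This extends the rescaling of Forster [For02] to vectors that depend on the weights. The first two moments of the gradients then provide $O(d^2)$ statistical queries that distinguish random labels from realizable ones (Sec. 4).

**VC dimension and sign rank:** The same queries show that lines in a projective plane of order $p$ have SCO dimension $\Omega(\sqrt p)$, although their VC dimension is 2. Parities on $r$ bits have SCO dimension $\Omega(2^{r/2})$. Up to constants, these are the bounds that Forster's method gives for the sign rank. Finally, a separate direct argument gives classes of SCO dimension at most 2 and polynomially large sign rank (Sec. 5).

## 2 Preliminaries

Let $X$ be a finite set, $Z\doteq X\times\{\pm1\}$ and $n\doteq\lceil\log_2|Z|\rceil$. Let $C\subseteq\{\pm1\}^X$. A nonnegative measure on $Z$ is *realizable* if it is supported on $\{(x,c(x)):x\in X\}$ for some $c\in C$.

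For a measure $\nu$ and a scalar or vector function $\psi$ on $Z$, we write $\nu[\psi]\doteq\sum_z\nu(z)\psi(z)$. For a distribution $D$, let $\mathrm{err}_D(h)\doteq\Pr_{(x,y)\sim D}[h(x)\ne y]$. Unmarked norms are Euclidean, and $\mathrm{sgn}(0)=1$.

Following [CMW25], a *reduction in dimension $d$ with error $\beta$* consists of:

- a nonempty convex set $\mathcal K\subseteq\mathbb R^d$ and an accuracy $\alpha>0$;
- a convex loss $\ell_z:\mathcal K\to[0,\infty)$ for every $z\in Z$;
- a hypothesis $h_w\in\{\pm1\}^X$ for every $w\in\mathcal K$.

Write $L_D(w)\doteq\mathbb E_{z\sim D}\,\ell_z(w)$, and call $w$ *$\alpha$-optimal* if $L_D(w)\le\inf_{\mathcal K}L_D+\alpha$. The requirement is that, for every realizable distribution $D$, every $\alpha$-optimal $w$ has $\mathrm{err}_D(h_w)\le\beta$. We denote the least such $d\ge1$ by $\mathrm{sco}_\beta(C)$.

A *statistical query* of tolerance $\tau$ is a function $\psi:Z\to[-1,1]$. A valid answer is any number within $\tau$ of $D[\psi]$. An adaptive, possibly randomized algorithm *learns $C$ to error $\epsilon$* if, for every realizable $D$ and every valid answering rule, it outputs $h$ with $\mathrm{err}_D(h)\le\epsilon$ with probability at least $9/10$. Let $\mathrm{sq}_\epsilon(C)$ be the least $q\ge1$ for which $q$ queries of tolerance $1/q$ suffice.

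The *sign rank* of $C$ is the least rank of a real matrix $A$ with $c(x)A_{c,x}>0$ for all $c\in C$ and $x\in X$.

## 3 Convex Programs from Statistical Queries

### 3.1 Basic construction

A *query tree* of depth $T$ assigns a function $\psi_s:Z\to[-1,1]$ to every sign string $s$ of length less than $T$. It also assigns a hypothesis to every leaf $s\in\{\pm1\}^T$. A distribution $D$ determines a leaf $s^*$ by
$$s^*_t\doteq\mathrm{sgn}\big(D[\psi_{s^*_{<t}}]\big),\qquad t=1,\dots,T.$$
The tree has *margin $\sigma$* on $D$ if all $T$ of these expectations have absolute value at least $\sigma$. Its *error* on $D$ is the error of the hypothesis at $s^*$.

For $w\in[-1,1]^T$ and $s\in\{\pm1\}^{t-1}$, let $\Delta_s(w)\doteq\sum_{i<t}(1-s_iw_i)$. Define
$$g_{t,z}(w)\doteq\max\Big\{-1,\ \max_{s\in\{\pm1\}^{t-1}}\big(-\psi_s(z)\,w_t-2\Delta_s(w)\big)\Big\}.\tag{1}$$
This is a maximum of affine functions, so it is convex. Its values lie in $[-1,1]$.

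As in [Fel16], the pieces do not interact. If $s\neq\mathrm{sgn}(w_{<t})$, then $s_iw_i\le0$ for some $i$. Hence $\Delta_s(w)\ge1$, and the piece indexed by $s$ is at most $-1$. Therefore
$$g_{t,z}(w)=\max\{-1,\ -\psi_s(z)w_t-2\Delta_s(w)\}\quad\text{for }s=\mathrm{sgn}(w_{<t}).\tag{2}$$

Given $\sigma\in(0,1]$, let $\rho\doteq\sigma/5$ and define the nonnegative convex loss
$$f_z(w)\doteq\sum_{t=1}^T\rho^t\,\big(1+g_{t,z}(w)\big).\tag{3}$$

**Lemma 3.1.** *Suppose the tree has margin $\sigma$ on $D$. Then every $\rho^{T+1}$-optimal point $w$ of $F\doteq\mathbb E_{z\sim D}f_z$ over $[-1,1]^T$ satisfies $\mathrm{sgn}(w)=s^*$.*

*Proof.* Let $a_t\doteq D[\psi_{s^*_{<t}}]$, so that $a_t=|a_t|s_t^*$. Let $\delta_t\doteq1-s_t^*w_t\ge0$. By (2), $\mathbb E\,g_{t,z}(s^*)=-|a_t|$. Keeping only the piece $s^*_{<t}$ in (1) gives
$$\mathbb E\,g_{t,z}(w)-\mathbb E\,g_{t,z}(s^*)\ \ge\ |a_t|-a_tw_t-2\sum_{i<t}\delta_i\ \ge\ \sigma\delta_t-2\sum_{i<t}\delta_i .$$
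Multiply by $\rho^t$ and sum over $t$. Since $2\rho/(1-\rho)\le\sigma/2$,
$$F(w)-F(s^*)\ \ge\ \sum_t\delta_t\rho^t\Big(\sigma-\frac{2\rho}{1-\rho}\Big)\ \ge\ \frac\sigma2\,\rho^T\sum_t\delta_t .$$
If $w$ is $\rho^{T+1}$-optimal, then $\sum_t\delta_t\le2/5$. Thus $s_t^*w_t>0$ for every $t$. ∎

### 3.2 One program for all distributions

We first obtain a margin on each fixed distribution by rounding answers to a randomly shifted grid, as in [ILPS22].

**Lemma 3.2.** *Suppose $C$ can be learned to error $\epsilon$ with $q$ queries of tolerance $\tau\le1$. Let $T\doteq q\lceil\log_2(4/\tau)\rceil$ and $\sigma\doteq\tau/(160q)$. There is a distribution over query trees of depth $T$ such that, for every realizable $D$, with probability at least $0.85$ the tree has margin $2\sigma$ and error at most $\epsilon$ on $D$.*

*Proof.* We may assume that on every sequence of answers the algorithm makes exactly $q$ queries and outputs a hypothesis. Draw its coins. Independently, draw $\xi_1,\dots,\xi_q$ uniformly from $\{0,\sigma,\dots,(160q-1)\sigma\}$, and let $G_j\doteq(\xi_j+\tau\mathbb Z)\cap[-1,1]$.

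Answer the $j$-th query $\psi$ by the largest element of $G_j\cup\{-1\}$ that is at most $D[\psi]$. This answer is valid. Binary search finds it from the signs of at most $\lceil\log_2(4/\tau)\rceil$ numbers $D[(\psi-\theta)/2]$ with $\theta\in G_j$. The whole run is therefore a query tree, which we pad to depth $T$ with the constant function 1. Its error is at most $\epsilon$ with probability at least $0.9$.

The $j$-th query $\psi$ is independent of $\xi_j$. At most 8 multiples of $\sigma$ are at distance less than $4\sigma$ from $D[\psi]$, and each belongs to $G_j$ with probability at most $1/(160q)$. A union bound over $j$ shows that the margin is at least $2\sigma$ with probability at least $0.95$. ∎

Next we fix a short list of trees. The argument follows Newman's method for reducing randomness [New91], with empirical distributions serving as a finite set of inputs.

**Lemma 3.3.** *In the setting of Lemma 3.2, assume $\tau\le\epsilon$. Let $m\doteq\lceil2\sigma^{-2}\ln(40(T+1))\rceil$ and draw $J\doteq400mn$ independent trees. With probability at least $1-e^{-mn}$, the following holds for all realizable $D$ simultaneously: at least $3J/4$ of the trees have margin $\sigma$ and error at most $2\epsilon$ on $D$.*

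*Proof.* There are at most $|Z|^m\le e^{mn}$ realizable empirical distributions $D'$ of $m$ examples. Call a tree *good for $D'$* if it has margin $2\sigma$ and error at most $\epsilon$ on $D'$. By Hoeffding's inequality, the probability that fewer than $0.8J$ trees are good for a given $D'$ is at most $e^{-J/200}=e^{-2mn}$. So with probability at least $1-e^{-mn}$, every such $D'$ has at least $0.8J$ good trees. Fix trees with this property.

Let $D$ be any realizable distribution. Associate $T+1$ functions with each tree: the queries on the path determined by $D$, and the error indicator of the hypothesis at its end. Let $D'$ be the empirical distribution of $m$ independent samples from $D$. Call a tree *disturbed* if one of its functions $\psi$ has $|D'[\psi]-D[\psi]|>\sigma$.

Each tree is disturbed with probability at most $2(T+1)e^{-m\sigma^2/2}\le1/20$. Hence some outcome $D'$, necessarily realizable, disturbs at most $J/20$ trees. At least $3J/4$ trees are then both good for $D'$ and undisturbed.

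Consider one of them. At any node common to the paths of $D$ and $D'$, we have $|D'[\psi_s]|\ge2\sigma$ and $|D[\psi_s]-D'[\psi_s]|\le\sigma$. Both paths therefore move to the same child, and $|D[\psi_s]|\ge\sigma$. By induction, the paths coincide and the tree has margin $\sigma$ on $D$. Its error on $D$ is at most $\epsilon+\sigma\le2\epsilon$. ∎

**Theorem 3.4.** *If $C$ can be learned to error $\epsilon$ with $q$ queries of tolerance $\tau\le\epsilon\le1$, then*
$$\mathrm{sco}_{6\epsilon}(C)\le n\cdot\tilde O(q^3/\tau^2),$$
*where $\tilde O$ hides factors logarithmic in $q/\tau$. The reduction has a cube as its domain, piecewise linear losses, and $\log(1/\alpha)=\tilde O(q)$.*

*Proof.* Take $J$ trees satisfying the conclusion of Lemma 3.3, and let $f_z^j$ be the loss (3) of the $j$-th tree. For $w=(w^1,\dots,w^J)\in[-1,1]^{JT}$, set
$$\ell_z(w)\doteq\sum_{j=1}^Jf_z^j(w^j),\qquad\alpha\doteq\rho^{T+1}.$$
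Let $h_w$ be the majority vote of the hypotheses at the leaves $\mathrm{sgn}(w^1),\dots,\mathrm{sgn}(w^J)$ of the respective trees.

Let $D$ be realizable and let $w$ be $\alpha$-optimal. The objective is separable, so every block $w^j$ is $\alpha$-optimal for its own loss. By Lemmas 3.1 and 3.3, some $J'\ge3J/4$ of the voters have error at most $2\epsilon$. The vote is wrong only if at least $J'-J/2\ge J'/3$ of these voters are wrong. By Markov's inequality, this has probability at most $6\epsilon$. The dimension is $JT=n\cdot\tilde O(q^3/\tau^2)$. ∎

### 3.3 Efficiently computable losses

The maximum in (1) has exponentially many terms, but (2) reduces it to two. To find them, we run the algorithm on the answers encoded by $\mathrm{sgn}(w_{<t})$ and evaluate its next query at $z$. The larger of the two terms gives both the value and a subgradient. This step plays the role of decoding in [Fel16].

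Suppose that $1/\tau$ is polynomial and that the algorithm, its queries and its hypotheses run in polynomial time. Once the random choices of Lemma 3.3 are fixed, the losses and the decoder also run in polynomial time. The ellipsoid method then finds an $\alpha$-optimal point for any empirical distribution in polynomial time.

The decoder has at most $2^d$ outputs, where $d=JT$. So with $O((d+\log(1/\delta))/\epsilon^2)$ samples, with probability $1-\delta$, *every* $\alpha$-optimal empirical solution decodes to a hypothesis of error at most $7\epsilon$.

## 4 Precision Does Not Help

We now turn an arbitrary reduction into an SQ algorithm. Throughout this section, $C$ has a reduction in dimension $d$ with error $1/2-\gamma$, where $\gamma\in(0,1/2)$. We set $k\doteq2d+1$.

### 4.1 Smoothing the losses

**Lemma 4.1.** *There are continuously differentiable, strongly convex losses on $\mathbb R^d$ and a decoder with the following property. For every realizable $D$, the exact minimizer of the expected loss decodes to a hypothesis of error at most $1/2-\gamma$.*

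*Proof.* The function $L^*(D)\doteq\inf_{\mathcal K}L_D$ is finite and concave on the simplex of all distributions on $Z$. It is therefore lower semicontinuous [Roc70, Thm. 10.2]. By convexity, the infimum does not change if it is restricted to the relative interior $\mathrm{ri}\,\mathcal K$. So the relatively open sets
$$\{D:L_D(w)<L^*(D)+\alpha/2\},\qquad w\in\mathrm{ri}\,\mathcal K,$$
cover the simplex.

Choose a finite subcover, and let $P$ be the convex hull of the corresponding points. Then $\min_PL_D\le L^*(D)+\alpha/2$ for every $D$. Since $P$ is a compact subset of $\mathrm{ri}\,\mathcal K$, all losses are $G$-Lipschitz on $P$ for some $G$ [Roc70, Thm. 10.4]. Let $R\doteq\max_{u\in P}\|u\|$, and let $\Pi$ be the Euclidean projection onto $P$.

For $\kappa>0$ define
$$\tilde\ell_z(w)\doteq\min_{u\in P}\Big\{\ell_z(u)+\frac{\|w-u\|^2}{2\kappa}\Big\}+\kappa\|w\|^2 .$$
The first term is a Moreau envelope, so $\tilde\ell_z$ is continuously differentiable and strongly convex.

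For $u\in P$ we have $\tilde\ell_z(u)\le\ell_z(u)+\kappa R^2$. Since $\|w-u\|\ge\|\Pi w-u\|$ for $u\in P$, we also have $\tilde\ell_z(w)\ge\ell_z(\Pi w)-\kappa G^2/2$ for all $w$. Thus the minimizer $w$ of $\mathbb E_D\tilde\ell_z$ satisfies
$$L_D(\Pi w)\le\min_PL_D+\kappa(R^2+G^2/2).$$
For small enough $\kappa$, the point $\Pi w$ is $\alpha$-optimal. We decode $w$ as $h_{\Pi w}$. ∎

From now on, $\ell_z$ and $h_w$ refer to the smoothed problem. By strong convexity, the minimizer of $L_D$ is unique and continuous in $D$, whether or not $D$ is realizable.

### 4.2 A test against random labels

For a distribution $\mu$ on $X$, let $U_\mu(x,y)\doteq\mu(x)/2$. This is $\mu$ with uniformly random labels.

**Lemma 4.2.** *For every distribution $\mu$ on $X$ there is a map $\Psi:Z\to[-1,1]^{N}$, with $N\le3k^2$ and $\|\Psi(z)\|^2\le3$ for all $z$, such that every realizable nonnegative measure $\nu$ satisfies*
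$$\big\|\nu[\Psi]-U_\mu[\Psi]\big\|>\frac{\gamma}{4k}.$$

*Proof.* **Choosing weights.** Let $X_0$ be the support of $\mu$, and let $\Lambda$ be the simplex of probability vectors on $X_0$. We extend each $\lambda\in\Lambda$ by zero to $X$. Let $P_\lambda$ be the distribution on $Z$ proportional to $\lambda_xU_\mu(x,y)$, and let $w_\lambda$ minimize $L_{P_\lambda}$. Define
$$\phi_x(\lambda)\doteq\lambda_x\big(1,\ \nabla\ell_{(x,1)}(w_\lambda),\ \nabla\ell_{(x,-1)}(w_\lambda)\big)\in\mathbb R^k,\qquad \Sigma(\lambda)\doteq\mathbb E_{x\sim\mu}\,\phi_x\phi_x^\top .$$
These are continuous in $\lambda$. So for each $x\in X_0$, the set
$$\Lambda_x\doteq\{\lambda\in\Lambda:\phi_x\phi_x^\top\preceq k\Sigma\}$$
is closed. It contains the facet $\{\lambda_x=0\}$.

Since $\mu(x)>0$, the vector $\phi_x$ lies in the range of $\Sigma$. Membership in $\Lambda_x$ is therefore equivalent to $\phi_x^\top\Sigma^+\phi_x\le k$, where $\Sigma^+$ is the pseudoinverse. The $\mu$-average of $\phi_x^\top\Sigma^+\phi_x$ is $\mathrm{rank}\,\Sigma\le k$. Hence the sets $\Lambda_x$ cover $\Lambda$.

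We claim that they have a common point. This is clear if $|X_0|=1$. Otherwise, suppose there is none. Normalizing the vector $(\mathrm{dist}(\lambda,\Lambda_x))_{x\in X_0}$ to have sum 1 then defines a continuous map $\Lambda\to\Lambda$. Its image lies in the boundary, because the sets cover $\Lambda$. It maps each facet into itself, so its restriction to the boundary is homotopic to the identity by the straight-line homotopy. This would make the boundary of a simplex contractible, a contradiction.

Fix a common point $\lambda$. Write $w=w_\lambda$ and $h=h_w$.

**The test.** The first coordinate of $\phi_x$ is $\lambda_x$, so $\Sigma\ne0$. Write $k\Sigma=BB^\top$, where $B$ has full column rank $r\le k$. Define $u_x\in\mathbb R^r$ by $\phi_x=Bu_x$; in particular, $u_x=0$ outside $X_0$. Then
$$\|u_x\|\le1,\qquad\mathbb E_\mu\,u_xu_x^\top=I/k .$$

Let $e$ be the first row of $B$, and put $\theta_x\doteq\lambda_x/\|e\|=\langle e/\|e\|,u_x\rangle$. Then $\theta_x\in[0,1]$, and
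$$\bar\theta\doteq\mathbb E_\mu\theta_x\ \ge\ \mathbb E_\mu\theta_x^2=1/k .$$
Define
$$\Psi(x,y)\doteq\big(\mathbf 1_{y=1}u_x,\ \ \mathbf 1_{y=-1}u_x,\ \ \mathbf 1_{y=1}u_xu_x^\top,\ \ \mathbf 1_{y=-1}u_xu_x^\top,\ \ \mathbf 1_{y\ne h(x)}\theta_x\big),$$
with the matrices listed entry by entry. There are at most $2k^2+2k+1\le3k^2$ coordinates. Each lies in $[-1,1]$, and $\|\Psi\|^2\le3$.

**Soundness.** Suppose a realizable $\nu$ has $\|\nu[\Psi]-U_\mu[\Psi]\|\le\delta\doteq\gamma/(4k)$. We reweight $\nu$ to obtain a realizable distribution for which $w$ is optimal but $h$ is inaccurate.

For $y\in\{\pm1\}$, let
$$M_y\doteq\sum_x\nu(x,y)u_xu_x^\top,\qquad b_y\doteq\tfrac12\mathbb E_\mu u_x-\sum_x\nu(x,y)u_x .$$
By assumption, $\|b_y\|\le\delta$, and $M_y$ is within $\delta$ of $I/(2k)$ in Frobenius norm. Thus $M_y\succeq I/(4k)$, and $v_y\doteq M_y^{-1}b_y$ has norm at most $\gamma$.

The measure $\nu'(x,y)\doteq\nu(x,y)(1+\langle v_y,u_x\rangle)$ is realizable and is at least $(1-\gamma)\nu$. By the choice of $v_y$,
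$$\sum_x\nu'(x,y)u_x=\tfrac12\mathbb E_\mu u_x\qquad\text{for both }y.$$
Let $D(x,y)\doteq\nu'(x,y)\theta_x/\bar\theta$. Apply $B$ to the last identity and divide by $\|e\|\bar\theta=\mathbb E_\mu\lambda_x$. For both $y$, this gives
$$\sum_x\big(D(x,y)-P_\lambda(x,y)\big)\big(1,\ \nabla\ell_{(x,1)}(w),\ \nabla\ell_{(x,-1)}(w)\big)=0 .$$

The first coordinate shows that $D$ is a probability distribution. The other coordinates show that $\nabla L_D(w)=\nabla L_{P_\lambda}(w)=0$. So $w$ minimizes $L_D$. Since $D$ is realizable, $\mathrm{err}_D(h)\le1/2-\gamma$.

On the other hand, the last coordinate of $U_\mu[\Psi]$ equals $\bar\theta/2$. Hence
$$\mathrm{err}_D(h)\ \ge\ (1-\gamma)\frac{\bar\theta/2-\delta}{\bar\theta}\ \ge\ (1-\gamma)\Big(\frac12-\frac\gamma4\Big)\ >\ \frac12-\gamma ,$$
a contradiction. ∎

### 4.3 The learning algorithm

We turn the test into a learner by maintaining a guess for the input distribution and correcting it with multiplicative weights. This method comes from [HR10] and was used to characterize SQ complexity in [Fel17].

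**Theorem 4.3.** *For every $\epsilon\in(0,1)$, a deterministic algorithm learns $C$ to error $\epsilon$ with $O(nd^6/(\epsilon\gamma)^2)$ queries of tolerance $\tau\doteq\epsilon\gamma/(21k^2)$.*

*Proof.* Let $D$ be the unknown realizable distribution. We maintain a distribution $Q$ of full support on $Z$, initially uniform. Call a query $\psi$ *violated* if its answer differs from $Q[\psi]$ by more than $2\tau$. Each round either finishes or finds a violated query.

Let $a(x)\doteq\min_yQ(x,y)$ and $b\doteq\sum_xa(x)$. The number $b$ is the error on $Q$ of its Bayes classifier $h_Q$.

*Case $b\le\epsilon/2$.* Query the error indicator of $h_Q$. If this query is not violated, then $\mathrm{err}_D(h_Q)\le b+3\tau\le\epsilon$, and we output $h_Q$.

*Case $b>\epsilon/2$.* Let $\mu\doteq a/b$ and $\omega(x,y)\doteq a(x)/Q(x,y)\in[0,1]$. Then $\omega Q=2b\,U_\mu$. Take $\Psi$ from Lemma 4.2 and query every coordinate of $\omega\Psi$. The measure $\nu\doteq\omega D/(2b)$ is realizable, so
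$$\big\|D[\omega\Psi]-Q[\omega\Psi]\big\|=2b\,\big\|\nu[\Psi]-U_\mu[\Psi]\big\|>\frac{\epsilon\gamma}{4k}.$$
Some coordinate therefore differs by more than $\epsilon\gamma/(4\sqrt3k^2)>3\tau$, and its query is violated.

Given a violated query, its answer tells us which sign to give it so that $D[\psi]-Q[\psi]>\tau$. Replace $Q$ by $Q'\propto Qe^{\tau\psi}$. By Hoeffding's lemma,
$$\mathrm{KL}(D\|Q)-\mathrm{KL}(D\|Q')=\tau D[\psi]-\ln Q[e^{\tau\psi}]\ \ge\ \tau\big(D[\psi]-Q[\psi]\big)-\frac{\tau^2}2\ \ge\ \frac{\tau^2}2 .$$
The initial divergence is at most $n$. So there are at most $2n/\tau^2+1$ rounds, each with at most $3k^2$ queries. ∎

Theorems 3.4 and 4.3 together give the characterization.

**Corollary 4.4.** *For every class $C$ on a finite domain, every $\epsilon\in(0,1/12)$ and every $\gamma\in(0,1/2)$,*
$$\mathrm{sco}_{6\epsilon}(C)\le n\cdot\tilde O\big((\mathrm{sq}_\epsilon(C)+1/\epsilon)^5\big),\qquad \mathrm{sq}_\epsilon(C)\le O\!\left(\frac{n\cdot\mathrm{sco}_{1/2-\gamma}(C)^6}{\epsilon^2\gamma^2}\right).$$

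In particular, reductions can be boosted. A reduction in dimension $d$ with error $1/2-\gamma$ yields one with any error $\beta>0$ in dimension $\mathrm{poly}(d,n,1/\gamma,1/\beta)$. The new reduction has polynomially bounded losses and polynomial $\log(1/\alpha)$, whatever the original parameters were.

## 5 Comparison with VC Dimension and Sign Rank

### 5.1 Small VC dimension does not help

Lines over a finite field are known to be hard for distribution-independent SQ learning [Fel17], so Cor. 4.4 already gives a polynomial lower bound for them. Applying Lemma 4.2 directly gives the following explicit bounds.

**Theorem 5.1.** *Let $\gamma\in(0,1/2)$ and $d=\mathrm{sco}_{1/2-\gamma}(C)$.*

1. *If $C$ is the class of lines in a projective plane of order $p$, then $2d+1>\gamma\sqrt p/7$.*
2. *If $C$ is the class of parities on $r$ bits, then $2d+1>\gamma2^{r/2}/7$.*

*Proof.* In both cases, take $\Psi$ from Lemma 4.2 for the uniform distribution $\mu$.

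(1) The plane has $p^2+p+1$ points and equally many lines. Each line has $p+1$ points. The line–point incidence matrix $A$ satisfies $A^\top A=pI+\mathbf 1\mathbf 1^\top$. So for a mean-zero function $f$ on $X$ and a uniformly random line $S$,
$$\mathbb E_S\big(\mathrm{avg}_Sf\big)^2=\frac p{(p+1)^2}\,\mathbb E_\mu f^2\le\frac1p\,\mathbb E_\mu f^2 .$$
The same upper bound holds for $\mathrm{avg}_{X\setminus S}f=-\frac{p+1}{p^2}\mathrm{avg}_Sf$.

Let $\nu_S$ place mass $1/2$ uniformly on $S$ with label $1$, and mass $1/2$ uniformly on $X\setminus S$ with label $-1$. It is realizable. Apply the two bounds to the centered coordinates of $\Psi(\cdot,1)$ and $\Psi(\cdot,-1)$, respectively. By convexity of the squared norm,
$$\mathbb E_S\big\|\nu_S[\Psi]-U_\mu[\Psi]\big\|^2\le3/p .$$
Lemma 4.2 now gives $\gamma/(4k)<\sqrt{3/p}$, which proves the claim.

(2) Let $\nu_c$ be the uniform distribution labeled by the parity $c$. Then
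$$\nu_c[\Psi]-U_\mu[\Psi]=\mathbb E_{x\sim\mu}\Big[c(x)\,\frac{\Psi(x,1)-\Psi(x,-1)}2\Big].$$
By Parseval's identity, the squared norms of these $2^r$ vectors sum to at most 3. Hence $\gamma/(4k)<\sqrt{3/2^r}$. ∎

The class in part (1) has VC dimension 2 and dual VC dimension 2. Thus no function of these parameters bounds the SCO dimension. The lines in a disjoint union of planes of growing order form a countable class of VC dimension 2 that has no finite-dimensional reduction with any error $\beta<1/2$.

### 5.2 Large sign rank is not an obstacle

We use the point–line construction of Hatami, Hatami, Pires, Tao and Zhao [HHPTZ22]. For $m\ge2$, let $X\doteq[m]\times[2m^2]$ and $V\doteq[m]\times[m^2]$. For $w\in\mathbb R^2$, put $r_x(w)\doteq x_2-w_1x_1-w_2$. Consider any class $C=\{c_u:u\in V\}$ such that
$$c_u(x)=\mathrm{sgn}(r_x(u))\quad\text{whenever }r_x(u)\ne0.\tag{4}$$

Each $u$ leaves the labels of $m$ points free, so there are $2^{m^4}$ such sign matrices. The number of $N\times N$ sign matrices of sign rank at most $R$ is $2^{O(RN\log N)}$ [AFR85, AMY16]. Padding to $N=2m^3$ shows that some class satisfying (4) has sign rank $\Omega(m/\log m)=\tilde\Omega(|X|^{1/3})$.

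**Theorem 5.2.** *Every class satisfying (4) has $\mathrm{sco}_\beta(C)\le2$ for every $\beta\in(0,1)$.*

*Proof.* Let $\eta\doteq1/(25m)$, $\alpha\doteq\beta\eta/4$ and $\mathcal K\doteq\mathbb R^2$. Define
$$\ell_{(x,y)}(w)\doteq\varphi(y\,r_x(w)),\qquad\varphi(t)\doteq\max\{0,\eta-t\}+\frac8\beta\max\{0,-t\}.$$
Let $[w]$ be a nearest point of $V$ to $w$. Set $h_w(x)\doteq\mathrm{sgn}(r_x(w))$ if $|r_x(w)|\ge\eta/2$, and $h_w(x)\doteq c_{[w]}(x)$ otherwise.

Let $D$ be realized by $c_u$, and let $w$ be $\alpha$-optimal. For an example $(x,y)$ labeled by $c_u$, write $t\doteq y\,r_x(w)$.

Examples with $t\ge\eta/2$ are classified correctly. Since $L_D(u)\le\eta$, we have $L_D(w)\le2\eta$. By Markov's inequality, examples with $t\le-\eta/2$ have mass at most $\beta/2$. If $[w]=u$, the remaining examples are classified correctly and we are done.

Suppose $[w]\ne u$. It suffices to show that $\Pr_D[|t|<\eta/2]\le\beta/2$.

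At most one point $x$ has both $r_x(u)=0$ and $|r_x(w)|\le4\eta$. Indeed, two such points would give $|w_1-u_1|\le8\eta$ and $|w_2-u_2|\le4\eta+8m\eta$. Both bounds are below $1/2$, which would force $[w]=u$. Call this point $x^0$ and let $s\doteq c_u(x^0)$. If there is no such point, let $s\doteq1$.

Consider the competitor $w'\doteq(w+u)/2-(0,s\eta)$. Its margin on an example is
$$t'\doteq y\,r_x(w')=t/2+y\,r_x(u)/2+ys\eta .$$
There are three cases:

- If $r_x(u)\neq0$, then $y\,r_x(u)\ge1$, so $t'\ge t/2+\eta$.
- If $x=x^0$, then $t'=t/2+\eta$.
- Otherwise $|t|>4\eta$ and $t'\ge t/2-\eta$.

In every case, $t'\ge\min\{t,0\}+\eta$. The function $\varphi$ vanishes on $[\eta,\infty)$ and has slope at most $-1$ below $\eta$. So $\varphi(t')\le\varphi(t)$ always, and $\varphi(t')\le\varphi(t)-\eta/2$ when $|t|<\eta/2$. Therefore
$$\alpha\ \ge\ L_D(w)-L_D(w')\ \ge\ \frac\eta2\Pr_D\big[|t|<\eta/2\big],$$
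which gives the required bound. ∎

## 6 Discussion

On domains whose elements have polynomially many bits, a single convex program of polynomial dimension learns exactly the classes of polynomial SQ complexity. Every superpolynomial SQ lower bound for learning such a class is therefore a lower bound against all convex surrogates in this model, however badly conditioned. A sign-rank lower bound alone has no such consequence.

The characterization holds up to a polynomial and factors of $\log|X|$, and we have not optimized the exponents. Lemma 4.2 chooses its distribution after the losses are fixed. It therefore does not apply to randomized reductions that need only succeed with high probability on each distribution.

The accuracy in Theorem 3.4 is exponentially small in the depth of the tree. This is enough for the ellipsoid method and for generalization, but it gives no polynomial bound for gradient descent. We do not know whether every class of polynomial SQ complexity has a reduction in which the dimension, the Lipschitz constant, the radius and $1/\alpha$ are all polynomial.
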